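# Full counting statistics for interacting fermions in a time-dependent trap

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ spinless fermions on a line with an inverse-square interaction of Dyson index $\beta\ge1$. They are prepared in the ground state of a harmonic well. They then evolve in a smooth potential, bounded below, which may be anharmonic and may depend on time in a bounded region. We treat fixed times before the classical Fermi contour first folds, and macroscopic intervals with endpoints in the bulk. In this regime we determine the variance and all higher cumulants of the number of fermions, with errors $O(N^{-c})$. The variance is $\frac{2}{\beta\pi^2}\log N$ plus an explicit function of classical trajectories. The higher cumulants tend to constants that depend only on $\beta$. At time zero the formulae reduce to those conjectured by Smith, Le Doussal, Majumdar and Schehr for the harmonic trap.

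## 1 Introduction

### 1.1 Overview

In a harmonic well, the ground state of Calogero–Sutherland fermions is described by the Gaussian $\beta$ ensemble (G$\beta$E). Smith, Le Doussal, Majumdar and Schehr [1] used such correspondences to study the number of fermions in an interval. They computed its variance, including the constant term, for $\beta=1,2,4$. For general $\beta$ they conjectured the variance and all higher cumulants, building on predictions for the circular ensemble (C$\beta$E) [2,3]. Their guiding idea is that the higher cumulants come from microscopic scales and are therefore universal.

The closest rigorous results concern equilibrium. One-cut matrix models with $\beta=2$ are covered by Hankel determinant asymptotics [4]. For general $\beta$, Bourgade, Mody and Pain [5] proved a central limit theorem on the scale $\sqrt{\log N}$. Chhaibi, Méliot, Najnudel and Nikeghbali [6] obtained the generating function and the cumulants for an arc of the C$\beta$E, for every $\beta>0$. Nikeghbali [7] obtained asymptotics of the counting generating functions of the Sine$_\beta$ and Airy$_\beta$ processes. Deleporte and Lambert [8] treated ground states of free fermions in general traps, for smooth statistics and for the leading order of the number variance.

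Here we extend the formulae of [1] to a gas driven far from equilibrium by the Schrödinger equation. When the trap stays harmonic, the motion is an exact rescaling [9]. An anharmonic trap changes the shape of the cloud, and in general no exact solution is available. Hydrodynamic theories predict that the Fermi contour then moves classically [10] and carries a Gaussian field of fluctuations [11]. They do not fix the constant in the variance or the higher cumulants. We prove this picture for the counting statistics, until the contour folds, and we determine these constants.

### 1.2 Model and Fermi contour

Fix $\beta\ge1$ and put $\lambda=\beta/2$. In the sector $x_1<\dots<x_N$, let $\Delta(x)=\prod_{j<l}(x_l-x_j)$ and
$$
H_N(t)=\sum_j\Big(-\tfrac12\partial_j^2+\lambda^2N^2V(x_j,t)\Big)+\sum_{j<l}\frac{\lambda(\lambda-1)}{(x_j-x_l)^2}. \tag{1}
$$
The normalized state solves
$$
i\lambda N\,\partial_t\Psi=H_N(t)\Psi,\qquad \Psi(0)\propto\Delta(x)^\lambda e^{-\lambda N\sum_jx_j^2/2}. \tag{2}
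$$
Lengths are those of [1] divided by $\sqrt{\lambda N}$, and $\Psi(0)$ is the ground state for $V=x^2/2$.

We assume that $V$ is smooth on $\mathbb R\times[0,t_*]$, bounded below, and independent of $t$ for large $|x|$. The potential $V(\cdot,0)$ need not be harmonic, so a sudden quench to $V=x^4$ is included. The operator (1) is the Friedrichs extension from the functions $\Delta^\lambda F$, with $F$ smooth, symmetric and compactly supported. Since $H_N(t)-H_N(0)$ is bounded and smooth in $t$, the evolution is well defined and unitary.

Let $(X,P)(\theta,t)$ solve
$$
\dot X=P,\qquad \dot P=-\partial_xV(X,t),\qquad (X,P)(\theta,0)=\sqrt2\,(-\cos\theta,\sin\theta).
$$
This closed curve is the Fermi contour. We assume that it does not fold:

**(NF)** For each $t\in[0,t_*]$, the function $\theta\mapsto X(\theta,t)$ has exactly two critical points, both nondegenerate.

For any $V$ this holds when $t_*$ is small enough. The *bulk* at time $t$ is the interior of the range of $X(\cdot,t)$. A bulk point $a$ has two preimages $\theta_a^\pm$, with momenta $p_a^+>p_a^-$. The classical density is $\rho(a,t)=(p_a^+-p_a^-)/2\pi$.

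### 1.3 Outline and main results

Let $\mathcal N_a$ be the number of fermions in $(-\infty,a]$. With $\psi^{(k)}$ the polygamma functions, the constant of [1] is
$$
c_\beta=\log2+\gamma_E+\sum_{j\ge0}\Big(\lambda\psi^{(1)}(1+j\lambda)-\frac1{1+j}\Big).
$$
We also set
$$
M_j(s)=\frac{\Gamma(1+j\lambda)^2}{\Gamma(1+j\lambda+\frac s{2\pi})\Gamma(1+j\lambda-\frac s{2\pi})},\qquad
B_\beta(s)=\prod_{j\ge0}M_j(s)\,e^{(s/2\pi)^2\psi^{(1)}(1+j\lambda)}.
$$
For bulk points $a\ne b$, define
$$
\beta\pi^2\Sigma_{aa}=\log\Big(N(p_a^+-p_a^-)\,\Big|\sin\frac{\theta_a^+-\theta_a^-}2\Big|\,\big|\partial_\theta X(\theta_a^+,t)\,\partial_\theta X(\theta_a^-,t)\big|^{1/2}\Big)+c_\beta, \tag{3}
$$
$$
\beta\pi^2\Sigma_{ab}=\frac12\log\left|\frac{\sin\frac{\theta_a^+-\theta_b^-}2\,\sin\frac{\theta_a^--\theta_b^+}2}{\sin\frac{\theta_a^+-\theta_b^+}2\,\sin\frac{\theta_a^--\theta_b^-}2}\right|. \tag{4}
$$

**Theorem 1.** *Let $\beta\ge1$, let $V$ be as above, and assume (NF). Fix $t\in[0,t_*]$ and distinct bulk points $a_1,\dots,a_q$. There are $c,s_0>0$ such that the following hold in the state $\Psi(t)$.*

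*(i) Uniformly for real $|s_\alpha|\le s_0$,*
$$
\Big\langle e^{i\sum_\alpha s_\alpha(\mathcal N_{a_\alpha}-\langle\mathcal N_{a_\alpha}\rangle)}\Big\rangle
=e^{-\frac12\sum_{\alpha,\gamma}s_\alpha s_\gamma\Sigma_{a_\alpha a_\gamma}}\prod_\alpha B_\beta(s_\alpha)\,\big(1+O(N^{-c})\big). \tag{5}
$$

*(ii) $\operatorname{Cov}(\mathcal N_{a_\alpha},\mathcal N_{a_\gamma})=\Sigma_{a_\alpha a_\gamma}+O(N^{-c})$.*

*(iii) For $p\ge2$, the cumulant of order $2p$ of $\mathcal N_{a_\alpha}$ is $\kappa_{2p}+O(N^{-c})$, where*
$$
\kappa_{2p}=\frac{2(-1)^{p+1}}{(2\pi)^{2p}}\sum_{j\ge0}\psi^{(2p-1)}(1+j\lambda).
$$
*Every other joint cumulant of fixed order at least three is $O(N^{-c})$.*

For an interval in the bulk, it follows that
$$
\operatorname{Var}\mathcal N_{[a,b]}=\Sigma_{aa}+\Sigma_{bb}-2\Sigma_{ab}+O(N^{-c}). \tag{6}
$$
Its higher even cumulants tend to $2\kappa_{2p}$, and its higher odd cumulants tend to zero.

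At $t=0$ one has $\theta_a^\pm=\pm\arccos(-\tilde a)$ with $\tilde a=a/\sqrt2$. The right side of (3) becomes $\log\big(4N(1-\tilde a^2)^{3/2}\big)+c_\beta$, and (6) becomes the harmonic-trap formula of [1]. The numbers $2\kappa_{2p}$ are the cumulants conjectured there.

In Section 2 we show that, in the frame of the fluid, the gas is a G$\beta$E tilted by a quadratic form. Section 3 computes the Gaussian part of the variance. Section 4 treats microscopic scales and proves Theorem 1. The wave function is constructed in Appendix A, and the microscopic coupling estimate is proved in Appendix B.

Several tools come from earlier work. We use the change of variables of Shcherbina [12] and the loop equations of Johansson [13]. The construction of the wave function is modelled on semiclassical wave packets [14] and on the action of circle diffeomorphisms on Gaussian states [15]. The coupling estimate is a version of the homogenization of Dyson Brownian motion [16]; we prove the form that we need.

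## 2 Mapping to the Gaussian ensemble

### 2.1 Previous results and notation

Let $\mathbb G$ be the law of ordered points with density $G\propto\Delta(y)^\beta e^{-\beta N\sum y_j^2}$. Let $\sigma(y)=\frac2\pi\sqrt{1-y^2}$, with distribution function $\mathcal F$ and quantiles $\gamma_k=\mathcal F^{-1}(k/N)$. Put
$$
\nu=\sum_j\delta_{y_j},\qquad \xi=\nu-N\sigma,\qquad \mathfrak n(y)=\xi((-\infty,y]).
$$
We write $\mu(f)=\int f\,d\mu$. The notation $Y\prec a$, or $Y=O_\prec(a)$, means that $\|Y\|_{L^p}\le C_{p,\varepsilon}N^\varepsilon a$ for all $p<\infty$ and $\varepsilon>0$. *Negligible* means $O(N^{-D})$ for every $D$. Constants $c,C$ may change from line to line.

The rigidity theorem [17, Theorem 2.4] states that for each $\varepsilon>0$, outside an event of probability $e^{-N^c}$,
$$
|y_k-\gamma_k|\le N^{-2/3+\varepsilon}\min(k,N+1-k)^{-1/3}\quad\text{for all }k.
$$
Hence $\sup|\mathfrak n|\prec1$, and
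$$
\xi^{\otimes k}(f)=(-1)^k\int\partial_1\cdots\partial_kf\,\prod_j\mathfrak n(y_j)\,dy\ \prec\ \|\partial_1\cdots\partial_kf\|_{L^1}. \tag{7}
$$
Also $\xi(f)\prec N^{-2/3}\|f'\|_\infty$ if $f$ is constant on $[-1,1]$.

On $[-1,1]$ put $y=-\cos\vartheta$ and $\partial=\partial_\vartheta$. Smooth functions of $y\in[-1,1]$ are the smooth even functions of $\vartheta$. For $\eta$ odd and $f$ even, let
$$
[\eta,f]=\frac1\pi\int_0^\pi f\,\partial\eta\,d\vartheta,\qquad A_0(\sin n\vartheta)=\cos n\vartheta.
$$
Fix a linear extension operator from $[-1,1]$ to functions supported in $[-2,2]$, bounded in each $C^k$ [18]. Let $e_n$ be the extension of $\cos n\vartheta$, so that $\|e_n\|_{C^k}\le C_kn^{2k}$. Put $\xi_n=\xi(e_n)$.

Write $D\omega(y,y')=\frac{\omega(y)-\omega(y')}{y-y'}$. For smooth compactly supported $\omega$, integration by parts gives the loop equation
$$
\mathbb E_{\mathbb G}\Big[\mathcal W_\omega F+\sum_j\omega(y_j)\partial_jF\Big]=0, \tag{8}
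$$
where
$$
\mathcal W_\omega=\nu(\omega')+\sum_j\omega(y_j)\partial_j\log G
=\beta N\xi(K\omega)+(1-\lambda)\nu(\omega')+\lambda\xi^{\otimes2}(D\omega)
$$
and $K\omega(y)=\sigma(D\omega(y,\cdot))-2y\omega(y)$. The classical Hilbert transform of the Chebyshev polynomials gives $K\omega=A_0(2\omega\sin\vartheta)$ on $[-1,1]$.

### 2.2 The frame of the fluid

Let $u=(p^++p^-)/2$. By (NF) and the Morse lemma, $X$ is an affine function of the cosine of a smooth angle on the contour. The velocity $u$ is the even part of $P$ in that angle. It is therefore smooth in $(x,t)$ up to the edges, and the edges move with velocity $u$.

Both momenta solve $\partial_tp+p\,\partial_xp=-\partial_xV$. Thus, in the bulk,
$$
\partial_t\rho+\partial_x(\rho u)=0,\qquad \partial_tu+\partial_x\big(\tfrac12u^2+\tfrac12\pi^2\rho^2+V\big)=0. \tag{9}
$$
Extend $u$ smoothly with compact support, keeping $u(\cdot,0)=0$. Let $x_t(y)$ be its flow, with $x_0(y)=\sqrt2\,y$, and put $J=\partial_yx_t$. By (9), $x_t$ carries $\sigma$ to $\rho(\cdot,t)$, so $\rho=\sigma/J$. We describe the fermions by the coordinates $y_j=x_t^{-1}(x_j)$.

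The contour now has a second regular parametrization,
$$
x=x_t(-\cos\vartheta),\qquad p=u+2J^{-1}\sin\vartheta.
$$
The two are related by a smooth family of circle diffeomorphisms $\vartheta=h_t(\theta)$, with $h_0=\mathrm{id}$. The equation $\dot X=P$ gives
$$
\partial_th_t=v(h_t,t),\qquad v=2/J^2. \tag{10}
$$
The sound velocity $v$ is even in $\vartheta$.

### 2.3 The state at time $t$

In the next lemma, functions on the circle are smooth and taken modulo constants. Put $\|f\|^2=\sum_n|n||\hat f_n|^2$. Let $\Pi_+$ be the projection on positive frequencies, and let $\Pi_tf=(\Pi_+(f\circ h_t))\circ h_t^{-1}$.

**Lemma 2.** *For each odd $\eta$ there is a unique even $A_t\eta$ with $\Pi_t(\eta+iA_t\eta)=0$. The operator $A_t-A_0$ has a kernel that is smooth in $(\vartheta,\vartheta',t)$. Moreover:*

*(a) The form $[\eta,A_t\tilde\eta]$ is symmetric. There is $\kappa>0$ such that, for real $\eta$ and $t\le t_*$,*
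$$
\operatorname{Re}[\eta,A_t\eta]=\tfrac12\|(\eta+iA_t\eta)\circ h_t\|^2\ge\kappa[\eta,A_0\eta].
$$

*(b) $i\dot A_t+A_tv\partial A_t+v\partial=0$.*

*(c) For each smooth even source $f_*$, the equation $\dot f-iA_tv\partial f=f_*$ has a smooth even solution with $f(0)=0$. The same holds in $k$ variables, with $A_tv\partial$ summed over the variables.*

For $\eta=\sum_n\frac2n\xi_n\sin n\vartheta$, write
$$
\Theta_2=-\frac\lambda2[\eta,(A_t-A_0)\eta]=-\frac\lambda2\sum_{m,n\ge1}F_{mn}(t)\,\xi_m\xi_n. \tag{11}
$$
The coefficients $F_{mn}$ are symmetric and decay faster than any power. The last expression therefore defines a function of the particles.

Fix a smooth nonincreasing $\chi_0$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For a large fixed $n_0$, put
$$
\chi=\chi_0\Big(\frac{\sum_{n\le n_0}\xi_n^2}{\log^2N}\Big)\prod_j\chi_0\big(\sqrt N(|y_j|-1)\big).
$$

**Proposition 3.** *There are $n_0$, $\delta>0$ and $\Theta=\Theta_2+\xi(f_t)+c_t$, with $f_t$ smooth and compactly supported and with $f_t,c_t$ independent of $N$, for which the following holds. Let $g_1$ be $\chi|e^\Theta|$ normalized in $L^2(\mathbb G)$, and let $\mathbb P_1=g_1^2\mathbb G$.*

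*(a) $\|g_1\|_{L^{2+\delta}(\mathbb G)}\le C$ and $\mathbb E_{\mathbb G}|\nabla g_1|^2\prec N$. The integral of $|e^\Theta|^2$ over $\operatorname{supp}\chi\setminus\{\chi=1\}$ with respect to $\mathbb G$ is negligible.*

*(b) The law of $y$ in the state $\Psi(t)$ is at total variation distance $O_\prec(1/N)$ from $\mathbb P_1$.*

*(c) In the state $\Psi(t)$ itself, $\sup|\mathfrak n|\prec1$.*

Both statements are proved in Appendix A. By (a) and Hölder's inequality, bounds of type $\prec$ pass from $\mathbb G$ to $\mathbb P_1$.

## 3 Number variance: the Gaussian part

Fix $t$. Write $a_\alpha=x_t(b_\alpha)$ and $b_\alpha=-\cos\vartheta_\alpha$, and let $\sigma_\alpha=\sigma(b_\alpha)$. Then $\mathcal N_{a_\alpha}$ counts the $y_j\le b_\alpha$. We use the scales
$$
r=N^{1/24},\quad R=\lfloor r^8\rfloor,\quad T_\alpha=\sigma_\alpha^2r^3,\quad L_\alpha=\pi\lambda T_\alpha,\quad \tau_\alpha=\frac{L_\alpha}{N\sigma_\alpha\sin\vartheta_\alpha}.
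$$
All $\tau_\alpha$ are of order $\tau=r^3/N$. Smoothing the indicator of $[-\vartheta_\alpha,\vartheta_\alpha]$ with the Poisson kernel gives
$$
\varphi_\alpha=\frac{\vartheta_\alpha}\pi+\frac2\pi\sum_{n\ge1}\frac{e^{-n\tau_\alpha}}n\sin n\vartheta_\alpha\cos n\vartheta.
$$
Extend $\varphi_\alpha$ to $\mathbb R$ with compact support and with uniformly bounded derivatives outside $[-1,1]$.

**Proposition 4.** *There are deterministic $m_\alpha\prec1$ such that, for real $s$,*
$$
\mathbb E_1e^{i\sum s_\alpha(\xi(\varphi_\alpha)-m_\alpha)}=e^{-\frac12s\cdot\mathsf Cs}+O_\prec\big((1+|s|)^2r^{-3}\big),
$$
*where*
$$
\mathsf C_{\alpha\gamma}=\Sigma_{a_\alpha a_\gamma}-\delta_{\alpha\gamma}\frac{c_\beta+\log(2\pi L_\alpha)}{\beta\pi^2}+O(\tau). \tag{12}
$$

*Proof.* By Lemma 2, $\operatorname{Re}A_t$ is injective and differs from $A_0$ by a smoothing operator. It is therefore invertible, and its inverse is $A_0^{-1}$ plus a smoothing operator. Put $\eta_\alpha=(\operatorname{Re}A_t)^{-1}\varphi_\alpha$. Up to a uniformly smooth odd function,
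$$
\eta_\alpha=\frac1\pi\log\left|\frac{1-e^{-\tau_\alpha+i(\vartheta+\vartheta_\alpha)}}{1-e^{-\tau_\alpha+i(\vartheta-\vartheta_\alpha)}}\right|.
$$
Let $\omega_\alpha=\eta_\alpha/(2\sin\vartheta)$, extended like $\varphi_\alpha$. Then $|\omega_\alpha|\le C\log N$ and $|\omega_\alpha^{(j)}|\le C_j(\tau+|y-b_\alpha|)^{-j}$ for $j\ge1$.

We have $\partial_1\partial_2D\omega=(\omega'(y)+\omega'(y')-2D\omega)/(y-y')^2$. Splitting the integral at $|y-y'|=\tau$ gives
$$
\|\partial_1\partial_2D\omega_\alpha\|_{L^1}\le C\big(\tau\|\omega_\alpha'''\|_{L^1}+\tau^{-1}\|\omega_\alpha'\|_{L^1}\big)\prec\tau^{-1}.
$$
By (11) and symmetry, the derivative of $2\operatorname{Re}\Theta_2$ along $\omega_\alpha$ is $\beta N\xi(\operatorname{Re}(A_t-A_0)\eta_\alpha)+O_\prec(1)$. Using (7), we obtain
$$
\mathcal W_{\omega_\alpha}+\sum_j\omega_\alpha(y_j)\,\partial_j(2\operatorname{Re}\Theta)=\beta N\big(\xi(\varphi_\alpha)-m_\alpha\big)+O_\prec(\tau^{-1}),
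$$
with $m_\alpha\prec1$ deterministic.

Let $\varphi,\eta,\omega$ be the linear combinations with coefficients $s_\alpha$, and let $Y=\sum s_\alpha(\xi(\varphi_\alpha)-m_\alpha)$. By (7),
$$
\nu(\omega\varphi')=-N[\eta,\varphi]+O_\prec(|s|^2/\tau).
$$
Apply (8) to $F=g_1^2e^{izY}$ for $z\in[0,1]$. Derivatives of $\chi$ contribute negligibly, so
$$
\frac d{dz}\mathbb E_1e^{izY}=-\frac z\beta[\eta,\varphi]\,\mathbb E_1e^{izY}+O_\prec\Big(\frac{(1+|s|)^2}{N\tau}\Big).
$$
Integration gives the Gaussian law, with $s\cdot\mathsf Cs=[\eta,\varphi]/\beta$.

To compute $\mathsf C$, put $f=\eta+iA_t\eta$. Then $\varphi=\operatorname{Im}f$, and $f\circ h_t$ has no positive frequencies. Lemma 2(a) gives $[\eta,\varphi]=\frac12\|f\circ h_t\|^2=\|\varphi\circ h_t\|^2$. With $\theta=h_t^{-1}$, this reads
$$
s\cdot\mathsf Cs=-\frac1{2\beta\pi^2}\iint\log\Big|2\sin\frac{\theta(\vartheta)-\theta(\vartheta')}2\Big|\,d\varphi(\vartheta)\,d\varphi(\vartheta').
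$$
The measure $d\varphi_\alpha$ is the difference of the Poisson kernels centred at $-\vartheta_\alpha$ and $\vartheta_\alpha$. The logarithm is $\log|2\sin\frac{\vartheta-\vartheta'}2|$ plus a smooth function, whose diagonal value is $\log\theta'(\vartheta)$.

Up to $O(\tau)$, two distinct centres therefore contribute the value of the logarithm at those centres. A centre paired with itself contributes $\log(2\tau_\alpha\theta'(\pm\vartheta_\alpha))$. Finally,
$$
\tau_\alpha\theta'(\pm\vartheta_\alpha)=\frac{L_\alpha}{N\rho(a_\alpha,t)\,|\partial_\theta X(\theta_{a_\alpha}^\pm,t)|}.
$$
Comparison with (3) and (4) gives (12). ∎

## 4 Higher cumulants

Let $\mathsf P_L(z)=L/(\pi(z^2+L^2))$ be the Poisson kernel on the line. For a sequence $z=(z_j)$, put
$$
\Lambda_L(z)=\sum_{|j|\le R}\mathsf P_L(j)\,(z_j-j).
$$

### 4.1 The circular ensemble

Consider increasing sequences $(z'_j)_{j\in\mathbb Z}$ with $z'_{j+N}=z'_j+N$, and put $\bar z=N^{-1}\sum_{j=1}^N(z'_j-j)$. Give them the density proportional to
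$$
\prod_{1\le j<l\le N}\Big|\sin\frac{\pi(z'_j-z'_l)}N\Big|^\beta\quad\text{on }\{0\le\bar z<1\}.
$$
Relabelling shifts $\bar z$ by one, so the angles $2\pi z'_j/N$ form the C$\beta$E. The gaps are independent of $\bar z$, and their law is cyclically invariant.

The variable $-2\pi(z'_0-\bar z)$ is the sum of the $N-1$ angles $2\pi(z'_j-z'_0)/N-\pi$. These angles have the circular density with the extra weight $|1+e^{i\theta}|^\beta$. The Morris integral [19] therefore gives
$$
\mathbb E\,e^{is(z'_0-\bar z)}=\prod_{j=1}^{N-1}M_j(s),\qquad s\in\mathbb C. \tag{13}
$$
At $s=\pm i$ the product is at most $N^C$. Hence $\sup_j|z'_j-j|\prec1$.

For $L\asymp r^3$ and bounded real $s$, we also have
$$
\mathbb E\,e^{is(\Lambda_L(z')-\bar z)}=\exp\Big(-\frac{s^2}{2\beta\pi^2}\log\frac N{4\pi L}\Big)+O(N^{-c}). \tag{14}
$$
To see this, put $f_n=e^{-2\pi nL/N}/(\pi n)$, $f=\sum f_n\sin n\theta$ and $\omega=\sum f_n\cos n\theta$. As a function of $z=N\theta/2\pi$, the derivative of $f$ is the periodization of $\mathsf P_L$ minus $1/N$. Expanding around $z'_j=j$ gives $\nu(f)=\Lambda_L(z')-\bar z+O_\prec(1/L)$, where $\nu$ now counts angles. The circular form of $\mathcal W_\omega$ is
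$$
(1-\lambda)\nu(\omega')+\frac\lambda2\nu^{\otimes2}\Big((\omega(\theta)-\omega(\theta'))\cot\frac{\theta-\theta'}2\Big)=-\lambda N\nu(f)+O_\prec(N/L).
$$
The differential equation in the proof of Proposition 4 then gives a centred Gaussian of variance $\sum nf_n^2/\beta$. This is (14).

### 4.2 Coupling on microscopic scales

We use two auxiliary diffusions, whose time is unrelated to the physical time. The first is the stationary, $\mathbb G$-reversible process
$$
dy_j=dB_j+\lambda\sum_{l\ne j}\frac{dt}{y_j-y_l}-\beta Ny_j\,dt. \tag{15}
$$
The second is its circular analogue,
$$
dz'_j=dB_j+\frac{\lambda\pi}N\sum_{l\ne j\bmod N}\cot\frac{\pi(z'_j-z'_l)}N\,dt, \tag{16}
$$
started from the law of Section 4.1. For $\beta\ge1$, both have unique strong solutions without collisions [20]. In (16) the gaps are stationary, and $\bar z$ is a Brownian motion of variance $t/N$.

Choose integers $k_\alpha$ with $|k_\alpha-N\mathcal F(b_\alpha)|\le r$, and set
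$$
z_j^\alpha(t)=N\sigma_\alpha\Big(y_{k_\alpha+j}\big(t/(N\sigma_\alpha)^2\big)-b_\alpha\Big)+N\mathcal F(b_\alpha)-k_\alpha.
$$
For each $\alpha$, take a copy $z'^{\alpha}$ of (16) with independent initial data. Drive its particles $|j|\le R$ with the Brownian motions of $z^\alpha$, and its other particles with fresh ones. The windows are disjoint, so these copies are independent of each other and of $y(0)$.

**Proposition 5.** *Let $Z_\alpha=z_0'^{\alpha}(T_\alpha)-\Lambda_{L_\alpha}(z'^{\alpha}(0))$. Uniformly in $k_\alpha$,*
$$
\mathbb E\,\big|z_0^\alpha(T_\alpha)-\Lambda_{L_\alpha}(z^\alpha(0))-Z_\alpha\big|^2\prec r^{-1/12}.
$$

The proof is in Appendix B. Note that $Z_\alpha\prec1$, and that its law does not depend on $k_\alpha$.

By Proposition 5, $Z_\alpha$ is close in $L^2$ to a variable independent of $z'^{\alpha}(0)$. On the other hand,
$$
z_0'^{\alpha}(T_\alpha)-\bar z(T_\alpha)=Z_\alpha+\big(\Lambda_{L_\alpha}(z'^{\alpha}(0))-\bar z(0)\big)+O_\prec\big(\sqrt{T_\alpha/N}\big).
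$$
Equations (13) and (14) therefore give, for $|s|\le\pi$,
$$
\mathbb E\,e^{isZ_\alpha}\,\exp\Big(-\frac{s^2}{2\beta\pi^2}\log\frac N{4\pi L_\alpha}\Big)=\prod_{j=1}^{N-1}M_j(s)+O(N^{-c}). \tag{17}
$$

### 4.3 Proof of Theorem 1

*Step 1: positions.* Weight the coupling by $g_1(y(0))^2$. Then $y(0)$ has law $\mathbb P_1$. The $Z_\alpha$ keep their laws and remain independent of $y(0)$.

Let $t_0=r^3/N^2$. Reversibility gives $\mathbb E|g_1(y(t_0))-g_1(y(0))|^2\le t_0\,\mathbb E_{\mathbb G}|\nabla g_1|^2$. Hence
$$
\mathbb E\big|g_1(y(t_0))^2-g_1(y(0))^2\big|\prec(r^3/N)^{1/2}.
$$
The weighted law of $y(t_0)$ is thus within $O(N^{-c})$ of $\mathbb P_1$ in total variation.

As a function of $z=N(\mathcal F(y)-\mathcal F(b_\alpha))$, the derivative of $\varphi_\alpha$ is $-\mathsf P_{L_\alpha}(z)$, up to an error of $L^1$ norm $O(L_\alpha/R+R/N)$. Summing $\varphi_\alpha(y_k)-\varphi_\alpha(\gamma_k)$ over $k$ and using rigidity gives
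$$
\Lambda_{L_\alpha}(z^\alpha(0))=-\xi(\varphi_\alpha)+\tilde m_\alpha+O_\prec(r/L_\alpha).
$$
Here $\tilde m_\alpha=\sum_k\varphi_\alpha(\gamma_k)-N\sigma(\varphi_\alpha)$ is bounded and independent of $k_\alpha$. By Proposition 5 and Hölder's inequality, outside an event of weighted probability $O(N^{-c})$,
$$
z_0^\alpha(T_\alpha)=-\xi(\varphi_\alpha)+\tilde m_\alpha+Z_\alpha+O(N^{-c}), \tag{18}
$$
with $\xi$ evaluated at time zero.

*Step 2: counts.* Let $\mathcal G$ be a centred Gaussian vector of covariance $\mathsf C$, independent of $Z$. Put
$$
Y_\alpha=N\mathcal F(b_\alpha)+m_\alpha-\tilde m_\alpha+\mathcal G_\alpha-Z_\alpha.
$$
By (12), $\mathsf C\ge c\log N$ as a matrix. In particular each $Y_\alpha$ has a bounded density.

For $y(t_0)$, the event $\mathcal N_{a_\alpha}\ge k_\alpha$ is exactly $z_0^\alpha(T_\alpha)\le N\mathcal F(b_\alpha)-k_\alpha$. Truncate the corresponding orthant to a box of side $N^{c'}$, and smooth its indicator on the scale $N^{-c'}$. For small $c'$, Proposition 4, Fourier inversion and (18) give
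$$
\mathbb P_1(\mathcal N_{a_\alpha}\ge k_\alpha\ \forall\alpha)=\mathbb P(\lfloor Y_\alpha\rfloor\ge k_\alpha\ \forall\alpha)+O(N^{-c}).
$$
Take finite differences in the $k_\alpha$. Up to negligible probability, both integer vectors lie in a set of $O(N^{q\varepsilon})$ points, for any $\varepsilon>0$. They are therefore $O(N^{-c})$ apart in total variation. By Proposition 3(b), the same holds for the counts in the state $\Psi(t)$.

*Step 3: the generating function.* Expand the periodic function $e^{-is(y-\lfloor y\rfloor)}$ in a Fourier series. Its mean is
$$
e^{-is/2}\,\frac{\sin(s/2)}{s/2}=e^{-is/2}M_0(s).
$$
For $|s_\alpha|\le\pi$, the other modes contribute at most $\sum_{n\ne0}e^{-c|s+2\pi n|^2\log N}=O(N^{-c})$. Thus
$$
\big\langle e^{i\sum s_\alpha\mathcal N_{a_\alpha}}\big\rangle=\mathbb E\,e^{is\cdot Y}\prod_\alpha e^{-is_\alpha/2}M_0(s_\alpha)+O(N^{-c}).
$$
The definitions of $c_\beta$ and $B_\beta$ give
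$$
\prod_{j=0}^{N-1}M_j(s)=B_\beta(s)\exp\Big(-\frac{s^2}{2\beta\pi^2}\big(\log\tfrac N2+c_\beta\big)\Big)\big(1+O(N^{-1})\big).
$$
Insert (12) and (17). The auxiliary scale cancels, because
$$
-c_\beta-\log(2\pi L_\alpha)-\log\frac N{4\pi L_\alpha}+\log\frac N2+c_\beta=0.
$$
For $|s_\alpha|\le s_0$, every Gaussian factor is at least $N^{-Cs_0^2}$. For small $s_0$ the errors are therefore relative errors $O(N^{-c})$. This proves (5), with $\langle\mathcal N_{a_\alpha}\rangle$ replaced by a deterministic number $\hat m_\alpha=N\mathcal F(b_\alpha)+O_\prec(1)$.

*Step 4: cumulants.* Let $E(s)$ be the difference between the characteristic function of $(\mathcal N_{a_\alpha}-\hat m_\alpha)_\alpha$ and the main term of (5). On the cube $|s_\alpha|\le s_0$ we have $E=O(N^{-c})$. By Proposition 3(c), each derivative of $E$ is $O_\prec(1)$.

Apply the interpolation inequality $\|E\|_{C^k}\le C\|E\|_{C^0}^{1/2}\|E\|_{C^{2k}}^{1/2}$. It shows that each derivative of $E$ at zero is $O(N^{-c/3})$. In particular $\hat m_\alpha=\langle\mathcal N_{a_\alpha}\rangle+O(N^{-c/3})$, which gives (i). Cumulants are polynomials in moments, and the moments are $O_\prec(1)$. Statements (ii) and (iii) follow by expanding $\log B_\beta$. ∎

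## 5 Discussion and conclusion

Before the contour folds, the history of the trap enters the fluctuations of the particle number only through the covariances (3) and (4). The constant $c_\beta$ and the higher cumulants keep their equilibrium values, although the gas has undergone a macroscopic motion. This extends the universality proposed in [1] to states that are not stationary.

The proof uses (NF) to construct the frame of the fluid. After a fold there are points with more than two Fermi momenta, and our method does not apply. We have also not treated endpoints near the edges, shrinking intervals, or other initial states.

## Appendix A. Construction of the wave function

### A.1 Proof of Lemma 2

Put $\theta=h_t^{-1}$. The function
$$
\theta'(\vartheta')\cot\frac{\theta(\vartheta)-\theta(\vartheta')}2-\cot\frac{\vartheta-\vartheta'}2
$$
is smooth. Hence $\Pi_t-\Pi_+$ is a smoothing operator, depending smoothly on $t$.

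The form $I(f)=i\int_{-\pi}^\pi\bar f\,\partial f$ is invariant under orientation-preserving reparametrization. It equals $2\pi\|f\circ h_t\|^2$ on $\ker\Pi_t$, and minus this quantity on $\operatorname{ran}\Pi_t$. It vanishes on even functions and on odd functions. So neither space contains a nonzero function of definite parity.

It follows that $\mathcal T_tf=2(\Pi_tf)_{\rm even}$ is injective on even functions. It is the identity plus a smoothing operator. By the Fredholm alternative it has an inverse of the same form, smooth in $t$. Taking the even part is injective on $\operatorname{ran}\Pi_t$. Therefore $\Pi_t$ maps the even functions bijectively onto its range, with inverse $f\mapsto2\mathcal T_t^{-1}f_{\rm even}$. This gives
$$
A_t\eta=2i\,\mathcal T_t^{-1}(\Pi_t\eta)_{\rm even},
$$
and shows that $A_t-A_0$ is smoothing.

For (a), note that $\int f\,\partial\tilde f=0$ when $f,\tilde f\in\ker\Pi_t$. This is the symmetry. For real $\eta$ and $f=\eta+iA_t\eta$, one has $I(f)=4\pi\operatorname{Re}[\eta,A_t\eta]$. The lower bound follows from $\|f\circ h_t\|\ge c\|f\|\ge c\|\eta\|$.

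For (b), transport $f\in\ker\Pi_t$ by $\dot f+v\partial f=0$. By (10), $f\circ h_t$ is constant in time, so $f$ keeps the form $\eta+iA_t\eta$. The odd and even parts of the equation are
$$
\dot\eta=-iv\partial A_t\eta,\qquad i\,\partial_t(A_t\eta)=-v\partial\eta.
$$
Eliminating $\dot\eta$ gives (b).

For (c), let $f$ be even. Then $v\partial f$ is odd, and the definition of $A_t$ gives
$$
\partial_t\,\Pi_+(f\circ h_t)=\Pi_+\big((\dot f-iA_tv\partial f)\circ h_t\big).
$$
The map $f\mapsto\Pi_+(f\circ h_t)$ and its inverse preserve smoothness, also with parameters. Applying it in each variable reduces the equation to an integration in time. ∎

### A.2 The Schrödinger equation in the moving frame

By (9) there is a smooth $S(x,t)$, with $\partial_xS=u$ and $S(\cdot,0)=0$, such that
$$
V_{\rm e}:=V+\partial_tS+\tfrac12u^2=-\tfrac12\pi^2\rho^2\quad\text{in the bulk}.
$$
Write $y=x_t^{-1}$ and
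$$
\Psi=e^{i\lambda N\sum_jS(x_j,t)}\,\Psi_G\,g(y,t),\qquad \Psi_G=G(y)^{1/2}\prod_jy'(x_j)^{1/2}.
$$
The map $g\mapsto\Psi$ is unitary from $L^2(\mathbb G)$, and $g(0)=1$.

The phase replaces $V$ by $V_{\rm e}$. It also replaces $\partial_t$ by $\partial_t+\sum_j(u\partial_j+\frac12u')$, which acts on $\Psi_Gg$ as the time derivative of $g$ at fixed $y$. Equation (2) becomes
$$
i\lambda N\partial_tg=\mathcal Dg+Ug,\qquad \mathcal Dg=-\frac1{4G}\sum_j\partial_{y_j}\big(G\,v(y_j)\,\partial_{y_j}g\big). \tag{19}
$$
Here $U$ is the local energy of $\Psi_G$ in the potential $V_{\rm e}$. If $\Psi_G=\Delta(x)^\lambda e^{-\Phi}$, then
$$
U=\frac12\sum_j\big(\partial_j^2\Phi-(\partial_j\Phi)^2\big)+\lambda\sum_{j<l}\frac{\partial_j\Phi-\partial_l\Phi}{x_j-x_l}+\lambda^2N^2\sum_jV_{\rm e}(x_j).
$$

By a *polynomial* we mean a finite sum $\sum_k\xi^{\otimes k}(f_k)$, with symmetric kernels that are smooth in $(y,t)$ and independent of $N$. It is *null* if it vanishes whenever $\xi$ is replaced by a smooth density of mean zero, compactly supported in $(-1,1)$. For such a test density and $\eta=\pi\mathfrak n$,
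$$
\xi(f)=[\eta,f],\qquad -\int\log|y-y'|\,d\xi(y')=A_0\eta.
$$
For a null polynomial, $\partial_1\cdots\partial_kf_k$ vanishes on $[-1,1]^k$. It is therefore negligible within distance $O(N^{-1/2})$ of that cube. By the identity in (7), null polynomials are uniformly negligible on $\operatorname{supp}\chi$.

We now expand $U$. Let $m=N^{-1}\sum\delta_{x_j}$. Then $\partial_j\Phi=\lambda Nb_m(x_j)+b(x_j)$, where $b$ is smooth and independent of $N$, and
$$
b_m(x)=2y(x)y'(x)-\int\partial_x\log Dy(x,x')\,m(dx').
$$
Hence $U=\lambda^2N^3\mathcal E_3[m]+N^2\mathcal E_2[m]+N\mathcal E_1[m]$. Each $\mathcal E_k$ is a real polynomial in $m$ of degree at most $k$, with smooth kernels, and
$$
\mathcal E_3[m]=-\tfrac12m(b_m^2)+\tfrac12m^{\otimes2}(Db_m)+m(V_{\rm e}).
$$
For a compactly supported Hölder density, let $\mathsf Hm(x)=\mathrm{PV}\!\int\frac{m(dx')}{x-x'}$. The classical identity $\int(\mathsf Hm)^2m=\frac{\pi^2}3\int m^3$ gives
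$$
\mathcal E_3[m]=\int\Big(\frac{\pi^2}6m^3+V_{\rm e}\,m-\frac12(\mathsf Hm-b_m)^2m\Big)dx.
$$
Expand at $m=\rho+\xi/N$, with $\xi$ a test density transported by $x_t$. In the bulk, $\mathsf Hm-b_m=-N^{-1}\partial_xA_0\eta$. The first variation vanishes, since $V_{\rm e}=-\pi^2\rho^2/2$. Also $\int\rho\,(\partial_xf)^2dx=\frac1\pi\int_0^\pi v(\partial f)^2d\vartheta$. Therefore
$$
U=E_N(t)+N^2U_2+NU_1+U_0,
$$
where $E_N(t)$ is real, the $U_j$ are polynomials, and $U_2$ is null. Modulo null terms,
$$
U_1=\frac{\lambda^2}{2\pi}\int_0^\pi v\big((\partial\eta)^2-(\partial A_0\eta)^2\big)d\vartheta+\text{a linear term}. \tag{20}
$$

### A.3 Solution to all orders

Remove $E_N(t)$ by a scalar phase. For a polynomial $Q$, write $\partial_jQ=Q'(y_j)$, where $Q'(y)=\partial_y\,\delta Q/\delta\xi(y)$. The formula for $\mathcal W_\omega$ shows that
$$
\mathcal DQ=-\tfrac12\lambda N\,\xi\big(K(vQ')\big)+N\,(\text{a polynomial of lower degree})+(\text{a polynomial}).
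$$
Moreover,
$$
e^{-\Theta}\mathcal D(e^\Theta Q)=\mathcal DQ-\tfrac12\nu(v\Theta'Q')+Q\big(\mathcal D\Theta-\tfrac14\nu(v\Theta'^2)\big).
$$
Inserting $\nu=N\sigma+\xi$, we obtain
$$
e^{-\Theta}(i\lambda N\partial_t-\mathcal D-U+E_N)(e^\Theta Q)=-N^2U_2Q+N\mathcal L_0Q+\mathcal L_1Q.
$$
The operators $\mathcal L_0,\mathcal L_1$ are independent of $N$ and map polynomials to polynomials.

For a test density, $\Theta_2'=-\lambda\partial_y(A_t-A_0)\eta$. By symmetry,
$$
\tfrac12\sigma(v\Theta_2'f')=\lambda\,\xi\big((A_t-A_0)v\partial f\big).
$$
Also $\frac12K(vf')=A_0v\partial f$. For $Q=\xi^{\otimes k}(f)$ we thus have, modulo null terms,
$$
\mathcal L_0Q=Q\,\mathcal L_01+i\lambda\,\xi^{\otimes k}\Big(\dot f-i\sum_{j=1}^k(A_tv\partial)_jf\Big)+\text{terms of degree}<k. \tag{21}
$$
The same identities and (20) show that the quadratic part of $\mathcal L_01$ is
$$
-\frac{i\lambda^2}2[\eta,\dot A_t\eta]+\frac{\lambda^2}{2\pi}\int_0^\pi v\big((\partial A_t\eta)^2-(\partial\eta)^2\big)d\vartheta.
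$$
This vanishes by Lemma 2(a,b).

The linear part of $\mathcal L_01$ is $i\lambda\xi(\dot f_t-iA_tv\partial f_t)$ plus a known term. We make it null using Lemma 2(c). The constant part is $i\lambda\dot c_t$ plus a known term, and we remove it by integration. With $f_0=0$ and $c_0=0$, we have $\Theta(0)=0$, and $\mathcal L_01$ is null.

Now put $Q_0=1$. By (21) and Lemma 2(c), we can successively find polynomials $Q_j$, with $Q_j(0)=0$, such that $\mathcal L_0Q_j+\mathcal L_1Q_{j-1}$ is null. For each $j$ we solve in decreasing order of degree. Each kernel is extended from $[-1,1]^k$ by replacing $\cos n\vartheta$ with $e_n$ in its Fourier series. Define
$$
g^{(M)}=\chi\,e^\Theta\sum_{j=0}^MN^{-j}Q_j.
$$

### A.4 Proof of Proposition 3

We first show that, for suitable $n_0$ and $\delta$, uniformly in $t\le t_*$,
$$
\mathbb E_{\mathbb G}\big[|e^\Theta|^{2+\delta}\,\mathbf 1_{\operatorname{supp}\chi}\big]\le C. \tag{22}
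$$

The Hessian of $-\log G$ is at least $2\beta N$ on the convex sector. By the Bakry–Émery criterion and Herbst's argument [21], $\xi_n-\mathbb E\xi_n$ is sub-Gaussian with variance parameter $Cn^4$. Equation (8) with $F=1$ and $2\omega\sin\vartheta=\sin n\vartheta$, together with (7), gives $|\mathbb E\xi_n|\le Cn^C$.

Two facts follow. First, with rigidity, $\mathbb G(\chi\ne1)$ is negligible. Second, for a large fixed $D$, Jensen's inequality shows that $\Xi=\sum_nn^{-D}\xi_n^2$ satisfies $\mathbb E\,e^{c\Xi}\le C$.

We need sharp tails for finitely many modes. Put $W=(\sqrt{2\beta/n}\,\xi_n)_{n\le n_0}$. Tilt $\mathbb G$ by $e^{s\,\mathbf e\cdot W}$, where $\mathbf e$ is a unit vector and $0\le s\le C\log N$. The normalized tilt has $L^2$ norm at most $e^{C\log^2N}$, so rigidity survives it. Equation (8) under the tilt gives
$$
\frac d{ds}\log\mathbb E\,e^{s\,\mathbf e\cdot W}=s+O(1).
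$$
Chernoff's bound and a finite net of directions then give, for each $\varepsilon>0$,
$$
\mathbb G(|W|\ge s)\le C_\varepsilon e^{-(1-\varepsilon)s^2/2},\qquad 0\le s\le C\log N. \tag{23}
$$

Lemma 2(a) and the rapid decay of $F_{mn}$ give
$$
2\operatorname{Re}\Theta\le\tfrac12(1-\kappa)|W|^2+\varepsilon_{n_0}\Xi+C\Xi^{1/2}+C,
$$
with $\varepsilon_{n_0}\to0$ as $n_0\to\infty$. Choose $\delta>0$ and a Hölder exponent $p>1$ with $p(1+\delta/2)(1-\kappa)<1$, and then choose $n_0$ large. On $\operatorname{supp}\chi$ we have $|W|\le C\log N$. So (23) and the exponential moment of $\Xi$ prove (22).

Now insert $g^{(M)}$ into (19). The terms without derivatives of $\chi$ give $\chi e^\Theta N^{-M}\mathcal L_1Q_M$, up to $\chi e^\Theta$ times a negligible function. Polynomials are $O_\prec(1)$ on $\operatorname{supp}\chi$, by (7).

The remaining terms are bounded by $N^C|e^\Theta|$. There is no singularity at collisions, because $\chi$ is smooth and symmetric. These terms are supported in $\operatorname{supp}\chi\setminus\{\chi=1\}$, up to a set of measure zero, so they are negligible in $L^2(\mathbb G)$ by (22).

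The wave function associated with $g^{(M)}$ is $\Delta^\lambda$ times a smooth symmetric function of compact support. It lies in the domain of $H_N(t)$. Since $g^{(M)}(0)=\chi$, Duhamel's formula gives, up to the scalar phase,
$$
\sup_{t\le t_*}\|g(t)-g^{(M)}(t)\|_{L^2(\mathbb G)}\prec N^{-M-1}. \tag{24}
$$

The case $M=0$ shows that $\|\chi e^\Theta\|_2=1+O_\prec(1/N)$, and gives (b). Part (a) follows from (22) and $\sup_y|\Theta'(y)|\prec1$. Finally, (22) and (24) for arbitrary $M$ show that an event which is negligible under $\mathbb G$ is negligible in the state $\Psi(t)$. Since $|\mathfrak n|\le N$, rigidity gives (c). ∎

## Appendix B. Proof of Proposition 5

We drop the index $\alpha$. Both $z$ and $z'$ solve, for $|j|\le R$,
$$
dz_j=dB_j+\lambda\sum_{|l|\le R,\ l\ne j}\frac{dt}{z_j-z_l}+\mathsf e_j\,dt.
$$
They have the same Brownian motions, and their own forces $\mathsf e_j,\mathsf e'_j$ from outside the window.

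### B.1 Bounds at a fixed time

Uniformly for $t\le T$, both systems satisfy
$$
z_j-j\prec1,\qquad \mathbb E(z_{j+1}-z_j)^{-7/4}\prec1,\qquad \|\mathsf e_j\|_{L^{3/2}}\prec\frac{1+|j|}R. \tag{25}
$$
The first two bounds hold for $|j|\le2R$. The first is rigidity, since $R^2\le N$.

For the second, let $\mathsf g=z_{j+1}-z_j$. Use the vector field $\sum_{l>j}\chi_0(z_l-z_j)\partial_l$, where $j<l<j+N$ in the circular case. Its divergence is $O_\prec(1)$. Applied to the logarithm of the density, it gives at least $\beta\chi_0(\mathsf g)/\mathsf g-O_\prec(1)$. Indeed, the singular interactions across the gap are positive. The other interactions involve difference quotients of $\chi_0$, whose sum is $O_\prec(1)$ by rigidity. The confining force also contributes $O_\prec(1)$.

Integration by parts against $(\mathsf g+\varepsilon)^{-3/4}$ gives
$$
(\beta-\tfrac34)\,\mathbb E\big[\chi_0(\mathsf g)(\mathsf g+\varepsilon)^{-7/4}\big]\le\mathbb E\big[O_\prec(1)\,(\mathsf g+\varepsilon)^{-3/4}\big].
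$$
Hölder's inequality and $\varepsilon\to0$ prove the bound.

For the third, let $\varrho$ be the semicircle density in the variable $z$, or $\varrho=1$ on the circle. The confining force is $-\lambda\,\mathrm{PV}\!\int\varrho(s)\,ds/(z_j-s)$. In the circular case this is zero, and the drift in (16) is the principal value of $\lambda\sum_{l\in\mathbb Z\setminus\{j\}}(z_j-z_l)^{-1}$. For $|j|\le R/2$, on the rigidity event,
$$
\mathsf e_j=-\lambda\,\mathrm{PV}\!\int_{-R}^R\frac{\varrho(s)\,ds}{z_j-s}+O\Big(\frac{N^\varepsilon}R\Big)=O\Big(\frac{N^\varepsilon+|j|}R\Big),
$$
since $\varrho'=O(1/N)$ in the window. For $|j|>R/2$, the force is at most $CN^\varepsilon$ times one plus the inverses of the two boundary gaps. The complement of the rigidity event contributes negligibly by Hölder's inequality, since $3/2<7/4$.

### B.2 Local averages

Put $d=z-z'$ and $\ell=r^{2/3}$. Fix $t\in[T-r,T]$ and an integer $|l|\le T$. For $0\le s\le t$, let
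$$
L_s=\ell+\pi\lambda(t-s),\qquad \zeta_s=l+iL_s,\qquad m(\zeta)=\sum_{|j|\le R}\frac1{z_j-\zeta}.
$$
Itô's formula gives
$$
d\sum_j\log(z_j-\zeta_s)=\sum_j\frac{dB_j+\mathsf e_j\,ds}{z_j-\zeta_s}+\Big(-\frac\lambda2(m-i\pi)^2+\frac{\lambda-1}2m'-\frac{\lambda\pi^2}2\Big)ds.
$$
Subtract the same identity for $z'$, take imaginary parts, and divide by $\pi$. By (25):

- The differentiated quantity is $\sum_j\mathsf P_{L_s}(j-l)d_j(s)+O_\prec(1/L_s)$.
- The martingale has quadratic variation $O_\prec(L_s^{-3})\,ds$, so its integral is $O_\prec(1/\ell)$.
- We have $m-i\pi\prec1/L_s+T/R$ and $m'\prec L_s^{-2}+1/R$. These terms integrate to $O_\prec(1/\ell)$.
- The force terms integrate to a variable whose $L^{4/3}$ norm is $O_\prec(T^2/R)=O_\prec(r^{-2})$.

The total increment is also $O_\prec(1)$. Multiplying it by the sum of these errors and applying Hölder's inequality gives
$$
\mathbb E\Big|\sum_j\mathsf P_\ell(j-l)d_j(t)-\sum_j\mathsf P_{\ell+\pi\lambda t}(j-l)d_j(0)\Big|^2\prec\ell^{-2}.
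$$

Define
$$
w_j(t)=d_j(t)-\sum_k\mathsf P_{\pi\lambda T}(k)d_k(0),\qquad \bar w_l=\frac{\sum_j\mathsf P_\ell(j-l)w_j}{\sum_j\mathsf P_\ell(j-l)},\qquad \phi_j=\frac{r^2}{r^2+j^2}.
$$
The kernels $\mathsf P_{\ell+\pi\lambda t}(\cdot-l)$ and $\mathsf P_{\pi\lambda T}$ differ by $O((r+|l|)/T)$ in summed absolute value. Thus $\mathbb E\bar w_l^2\prec\ell^{-2}+(r+|l|)^2/T^2$ for $|l|\le T$. For all other $l$, we use $\bar w_l\prec1$. Summing gives
$$
\sum_l\phi_l\,\mathbb E\bar w_l^2\prec r\ell^{-2}+r^2/T\prec r^{-1/3}. \tag{26}
$$

### B.3 The energy estimate

Let $Y=\sum_j\phi_jw_j^2$ and $\mathsf B_{jl}=((z_j-z_l)(z'_j-z'_l))^{-1}>0$. The noise cancels in $w$, and
$$
\dot Y=-\lambda\sum_{j<l}\mathsf B_{jl}\Big((\phi_j+\phi_l)(w_j-w_l)^2+(\phi_j-\phi_l)(w_j^2-w_l^2)\Big)+2\sum_j\phi_jw_j(\mathsf e_j-\mathsf e'_j). \tag{27}
$$
The last sum has expectation $O_\prec(r^2/R)$.

At each time, work on the event where all $|z_j-j|$, $|z'_j-j|$ and $|w_j|$ are at most $M=N^\varepsilon$. By (25), its complement contributes negligibly to $\mathbb E\dot Y$. We use half of the first term in (27) to control the second.

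*Distant pairs.* If $|j-l|\ge4M$, then $\mathsf B_{jl}\le4/(j-l)^2$. Since $\sqrt{\phi_j}=|r/(j+ir)|$,
$$
|\sqrt{\phi_j}-\sqrt{\phi_l}|\le\sqrt{\phi_j\phi_l}\,|j-l|/r.
$$
Young's inequality leaves at most $Cr^{-2}\sum_{j,l}\phi_j\phi_l(w_j^2+w_l^2)\le CY/r$.

*Close pairs.* Let $0<l-j<4M$, and let $\mathsf g_j$ be the smaller of the two gaps to the right of particle $j$. Then $\mathsf B_{jl}\le\mathsf g_j^{-2}$, and
$$
\mathsf B_{jl}|w_j-w_l|=\Big|\frac1{z_l-z_j}-\frac1{z'_l-z'_j}\Big|\le\mathsf g_j^{-1}.
$$
Use Young's inequality with the first bound, or the second bound directly. The remainder for this pair is at most
$$
CM^4\phi_j\min\big((r\mathsf g_j)^{-2},(r\mathsf g_j)^{-1}\big)\le CM^4\phi_j(r\mathsf g_j)^{-7/4}.
$$
By (25), these remainders have total expectation at most $CM^Cr^{-3/4}$.

*Dissipation.* We have $\mathsf B_{jl}\ge(3M(j-l))^{-2}\ge c\,\mathsf P_\ell(j-l)/(M^2\ell)$. By Jensen's inequality, the unused half of the first term is at most
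$$
-\frac c{M^2\ell}\sum_l\phi_l(w_l-\bar w_l)^2\le-\frac c{M^2\ell}\Big(\frac Y2-\sum_l\phi_l\bar w_l^2\Big).
$$

For small $\varepsilon$ this absorbs $CY/r$. With (26), we get on $[T-r,T]$
$$
\frac d{dt}\mathbb EY\le-\frac c{M^2\ell}\,\mathbb EY+CM^C\big(\ell^{-1}r^{-1/3}+r^{-3/4}+r^2/R\big).
$$
Since $\mathbb EY(T-r)\prec r$, Gronwall's inequality gives
$$
\mathbb E\,w_0(T)^2\le\mathbb EY(T)\prec\ell\,r^{-3/4}=r^{-1/12}.
$$
This is Proposition 5. ∎
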